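# Can Choices Reveal What Humans Know? Identifying Predictive Skill with Price and Liability Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who performs worse than an algorithm may predict poorly, or may predict well and apply standards that vary across cases. This paper shows how two instruments can separate these explanations. One shifts the price of an action, and the other shifts the liability incurred if the action turns out badly. The shifts have unknown magnitudes but are additive and common to all cases. Predictions are calibrated given preferences and unaffected by the instruments. Preferences may depend on predictions in any way.

Under smoothness and relevance conditions, the instruments' Wald ratios $\omega_1$ and $\omega_2$ identify the human's Brier score on marginal cases as $\omega_1(1-\omega_2)$. If the price can move the selection rate from zero to one, any interval of liability levels identifies the joint distribution of the human's prediction, the algorithm's prediction and the outcome. The human's information frontier and the value of their input are then point identified. Smaller designs have exact limits. In general, bounded shifts identify two moments of the prediction at the margin, and a known, unbounded price with $K$ liability levels identifies $2K-1$ moments in the population.

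## 1 Introduction

Judges, physicians and other experts are routinely benchmarked against prediction algorithms, and they often lose (Kleinberg et al., 2018). The right response depends on why. A judge who assesses risk poorly may have little to offer. A judge who assesses risk well, but whose standard for release moves from one defendant to the next, may have a great deal to offer. The two can produce the same record of decisions.

Agarwal, Hodson, Rambachan and Shang (2026), henceforth AHRS, make this difficulty precise. In their model, a choice compares a calibrated prediction with a random threshold. Without restrictions on preferences, the data never guarantee that the prediction is more informative than the choice, and never exclude that it is nearly perfect. In their application, the upper bound on the value of human input remains at perfect prediction even under a fixed threshold. They close by suggesting that threshold shifters could reveal more.

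This paper gives conditions under which two shifters close the gap completely. Raising the cost of detention tilts every decision by the same amount. Raising the cost of releasing someone who then offends tilts each decision in proportion to the probability that the judge assigns to an offense. Among close calls, the first instrument therefore moves a representative sample, while the second moves a sample weighted by the judge's own prediction. Comparing the two samples reveals what the judge knows.

We call these instruments *price* and *liability*. In the main model, their effects on payoffs are unknown increasing functions that enter additively and are the same for every case. The prediction does not respond to the instruments and is calibrated given preferences. We impose smoothness, but no fixed threshold, no monotone choice behavior, and no independence between predictions and preferences.

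The first result needs only local variation in relevant instruments. Let $\omega_1$ and $\omega_2$ be the outcome rates among the individuals moved by price and by liability. Among marginal individuals, the decision maker's prediction has variance $\omega_1(\omega_2-\omega_1)$ and Brier score $\omega_1(1-\omega_2)$ (Theorem 3.1 and Corollary 3.1). The algorithm's Brier score on the same individuals is also identified. This gives an exact comparison of skill at the margin, however much thresholds vary.

The second and main result assumes in addition that the price can move the selection rate from zero to one. An arbitrarily short interval of liability levels then identifies the joint distribution of the two predictions and the outcome (Theorem 4.1). This distribution determines the human's information frontier, the value of their input, and the value of AI assistance at any given selection rate. Sensitivity to liability may also vary across cases, if it has finite mean, it is independent of the predictions and outcome, and the price has known units (Theorem 4.2). Unknown units and varying sensitivity cannot both be allowed.

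The third result gives the exact limits of smaller designs (Theorem 5.1). For the mean of a continuous function of the prediction, the worst-case width of the identified set is twice the error of its best polynomial approximation. The relevant degree is two for marginal individuals under bounded shifts. It is $2K-1$ for the population under a known, unbounded price and $K$ liability levels. In particular, a price instrument alone does not identify skill, however strong it is.

**Related Literature:** Chan, Gentzkow and Yu (2022) and Arnold, Dobbie and Hull (2022) recover skill using parametric signals and fixed thresholds. Rambachan (2024) tests for prediction mistakes, and Alur et al. (2023) test for private information. Babichenko (2026) asks whether a scoring test can single out the better informed of two agents. The closest work is AHRS, whose parameters we study. Our stronger conclusions rest on additional data and on assumptions about how the instruments enter.

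That outcome-contingent stakes reveal beliefs is the classical idea behind subjective probability. Chassang, Padró i Miquel and Snowberg (2012) use it in experimental design. Lu (2016) and Duraj (2018) identify random beliefs from choices over rich menus of acts. We observe one binary choice per case and do not know the stakes. Our local result builds on marginal treatment effects (Heckman and Vytlacil, 2005) and on the sorting effect of Veiga and Weyl (2016), a covariance among marginal consumers. Calibration turns that covariance into the variance of the prediction.

Formally, ours is a random coefficients choice model (Ichimura and Thompson, 1998). With known units and a full-range price, recovering a bounded random slope from an interval of regressor values is a known result (Gaillac and Gautier, 2021; see also Masten, 2018). Lemma 2 is a version of that step, based on a moment argument for the Radon transform (Strichartz, 1982). Allen and Rehbeck (2020) use Slutsky symmetry to identify moments locally when slopes and intercepts are independent. Here the intercept contains the prediction, so that independence generally fails. The new ingredient is calibration against an observed outcome. It identifies the unknown units, can instead remove random sensitivity, and doubles the information in each liability level.

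## 2 A Behavioral Model with Two Instruments

### 2.1 Setting and Observable Data

For each individual, one decision maker makes a choice $C\in\{0,1\}$, where $C=1$ means selection. The individual has an outcome $Y\in\{0,1\}$ with mean $\mu>0$. An algorithm issues a prediction $M$ in a finite subset of $[0,1]$. Write $X=(M,Y)$.

The choice is made under instruments $Z=(Z_1,Z_2)\in\mathcal Z_1\times\mathcal Z_2$. Both sets are open intervals, except that $\mathcal Z_2$ is finite in part of Section 5. The data are the functions

$$p_x(z):=P(C=1,\ X=x\mid Z=z).$$

They involve only the outcomes of selected individuals. The selection rate is $\pi(z):=\sum_x p_x(z)$, and the selected-outcome rate is $s(z):=\sum_m p_{(m,1)}(z)$.

**Example: pretrial release.** Selection is release and the outcome is misconduct. Jail crowding makes detention costlier whatever the defendant would have done, so it is a candidate for $Z_1$. Public scrutiny makes misconduct after release costlier, so it is a candidate for $Z_2$. ▲

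**Example: lending.** Selection is approval and the outcome is default. A lender randomizes a loan officer's origination bonus $Z_1$ and default penalty $Z_2$. ▲

### 2.2 The Behavioral Model

Let $H$ be the decision maker's prediction. Let $W$ be their expected net cost of selecting the individual, apart from the instruments.

**Definition 1.** An *incentive model* consists of a distribution $Q$ of $(M,Y,H,W)$, with $H\in[0,1]$ and $W\in\mathbb R$, and continuously differentiable functions $a$ and $b$ with positive derivatives, such that:

i. *Choice Rule:* $C=\mathbf 1\{W+b(Z_2)H\le a(Z_1)\}$.

ii. *Exclusion:* $Z$ is independent of $(M,Y,H,W)$.

iii. *Calibration:* $Q(Y=1\mid H,W)=H$.

The model is *consistent* with the data if it generates every $p_x(z)$. A parameter is *identified* if it is the same in all consistent models of the class under consideration.

The price $a$ is the added cost of passing over an individual. The liability $b$ is the added cost of selecting one for whom the outcome occurs. Neither function is known.

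**Remark 2.1.** Suppose the decision maker loses $L_1\ge0$ from selecting when $Y=1$ and $L_0>0$ from passing over when $Y=0$. Then

$$W=HL_1-(1-H)L_0. \tag{1}$$

At $a=b=0$, the choice rule is $H\le T$ with $T=L_0/(L_0+L_1)$. Conversely, every threshold model of AHRS satisfies Definition 1(iii) with $W=H-T$. Calibration is a substantive assumption here, because $H$ is also the probability that the decision maker uses to weigh liability.

For $c>0$ and any $d,e$, the substitution

$$(W,a,b)\mapsto(cW+d-eH,\ ca+d,\ cb+e) \tag{2}$$

preserves choices, calibration and the distribution of $(X,H)$. It is a normalization.

Write $I_v:=W+vH$ for the *reservation price* at liability $v$. An individual is selected at price $u$ exactly when $I_v\le u$.

**Assumption 1 (Smoothness).** There are finite measures $\nu_{u,v}$ on the values of $(X,H)$, weakly continuous in $(u,v)\in a(\mathcal Z_1)\times b(\mathcal Z_2)$, such that on this rectangle

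$$Q\big(u<I_v\le u',\ (X,H)\in B\big)=\int_u^{u'}\nu_{r,v}(B)\,dr.$$

This holds if $W$ has a conditional density given $(X,H)$ that is bounded and continuous in $w$. It also holds for a fixed threshold $W=H-t$ if $b>-1$ and $H$ has a continuous density on $\mathbb R$ given $X$.

Write $\nu_z:=\nu_{a(z_1),b(z_2)}$. Normalized to mass one, it is the distribution of the *marginal individuals* at $z$. Its expectation is denoted $E_z$.

### 2.3 Predictive Skill and the Value of Information

At a threshold $t\in(0,1]$, the value of a signal $S$ is

$$V_t(S):=\max_{0\le d\le1}E\big[d(S)(t-Y)\big]=E\big[(t-Q(Y=1\mid S))_+\big].$$

This is $t$ times the value in AHRS at weight $1/t$. The *information frontier* of $S$ gives the lowest selected-outcome rate attainable at each selection rate. It carries the same information as the function $t\mapsto V_t(S)$.

Predictive skill is thus described by $V_t(H)=E[(t-H)_+]$. The *value of human input* is $V_t(M,H)-V_t(M)$, and the *value of AI assistance* is $V_t(M,H)-V_t(H)$. All three, and their counterparts at a fixed selection rate, depend only on the distribution of $(M,Y,H)$.

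## 3 Comparing Humans and Algorithms at the Margin

Write $\partial_j$ for the derivative in $z_j$. The two instruments weight the marginal individuals differently.

**Lemma 1.** *In every smooth consistent model,*

$$\partial_1p_x(z)=a'(z_1)\int\mathbf 1\{X=x\}\,d\nu_z,\qquad \partial_2p_x(z)=-b'(z_2)\int H\,\mathbf 1\{X=x\}\,d\nu_z.$$

*Moreover, $\int(Y-H)f(H)\,d\nu_z=0$ for every continuous $f$.*

Summing over $x$ and taking $f=1$ gives

$$-a'(z_1)\,\partial_2\pi(z)=b'(z_2)\,\partial_1s(z). \tag{3}$$

If $\partial_1s(z)>0$, both instruments therefore move the selection rate. We can then define their Wald ratios, and the distribution of $X$ among the individuals that each one moves:

$$\omega_j:=\frac{\partial_js(z)}{\partial_j\pi(z)},\qquad q_j(x):=\frac{\partial_jp_x(z)}{\partial_j\pi(z)},\qquad j=1,2.$$

**Theorem 3.1.** *Suppose $\partial_1s(z)>0$. In every smooth consistent model,*

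$$E_z[H]=\omega_1,\qquad E_z[H^2]=\omega_1\omega_2,$$

$$E_z[\mathbf 1\{X=x\}]=q_1(x),\qquad E_z[H\,\mathbf 1\{X=x\}]=\omega_1q_2(x).$$

**Corollary 3.1.** *Under the same conditions:*

i. Dispersion. *$\operatorname{Var}_z(H)=\omega_1(\omega_2-\omega_1)$. Hence $\omega_2\ge\omega_1$, with equality if and only if the marginal individuals share a single prediction.*

ii. Skill. *The Brier scores of the human and the algorithm on the marginal individuals are*

$$E_z[(Y-H)^2]=\omega_1(1-\omega_2),\qquad E_z[(Y-M)^2]=\sum_{m,y}q_1(m,y)(y-m)^2.$$

iii. Combination. *The Brier score on the marginal individuals of every predictor $\gamma(M)+\delta H$ is identified.*

Under a fixed threshold, all close calls have the same predicted risk and the two Wald ratios agree. When thresholds vary, some close calls are risky individuals facing a lenient standard, and others are safe individuals facing a strict one. Liability moves the first group more. Part (i) therefore tests the restriction under which, as AHRS show, comparing choices with an algorithm measures skill.

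The resulting guarantee can far exceed anything visible in the choices. Let $H$ be uniform, let $W$ be standard normal and independent of $(X,H)$, and let $b$ vary slightly around zero. At $b=0$, choices are no better than random at every price. Yet $\omega_1=1/2$ and $\omega_2=2/3$. The data establish a Brier score of $1/6$, against $1/4$ for an uninformed forecaster.

**Remark 3.1.** The derivative formulas in Lemma 1 do not use calibration, and they hold with any observed group label in place of $M$. A group's mean prediction at the margin is proportional to the ratio of its responses to liability and to price, with a factor common to all groups. Relative beliefs about groups are therefore identified. This bears on the ambiguity between beliefs and tastes in outcome tests for discrimination (Canay, Mogstad and Mountjoy, 2024).

## 4 The Value of Human Input and of AI Assistance

### 4.1 Identification with Instruments of Unknown Magnitude

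Two moments do not determine a frontier. To recover the rest, we require more of the price instrument.

**Assumption 2 (Relevance and Reach).** For every $z_2$, the function $\pi(\cdot,z_2)$ is nonconstant and has supremum one. Moreover, $\partial_1s(z)>0$ whenever $0<\pi(z)<1$.

This is a condition on the data. It places no lower bound on the length of $\mathcal Z_2$. Write $\underline\pi:=\inf_z\pi(z)$.

**Theorem 4.1.** *Under Assumption 2, the following hold in the class of smooth incentive models.*

i. *At every $z$ with $0<\pi(z)<1$, the distribution of $(M,Y,H)$ among the individuals who are not selected is identified.*

ii. *For every $t$, the identified sets of $V_t(H)$ and $V_t(M,H)$ have width at most $\underline\pi$.*

iii. *If $\underline\pi=0$, the distribution of $(M,Y,H,W)$ is identified up to the normalization (2). In particular, the information frontier, the value of human input and the value of AI assistance are point identified at every threshold and every selection rate.*

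The proof has two steps. The first recovers the units. The effect of liability on selection and the effect of price on selected outcomes both measure the total predicted risk of the marginal individuals. By equation (3), their ratio reveals $b'(z_2)/a'(z_1)$. This determines both functions, wherever they affect choices, up to normalization.

The second step recovers the prediction. When liability rises, each reservation price rises at speed $H$. Differentiating in liability therefore multiplies by $H$, and the operation can be repeated.

**Lemma 2.** *Let $G_{k,x}(u,v):=E[H^k\,\mathbf 1\{X=x,\ I_v>u\}]$. For every integer $k\ge0$,*

$$G_{k+1,x}(u,v)=\lim_{\delta\downarrow0}\frac1\delta\int_u^\infty\big[G_{k,x}(r,v)-G_{k,x}(r,v-\delta)\big]\,dr.$$

Once the units are known, the data give $G_{0,x}$, and the recursion gives every moment of $H$ jointly with $X$. It uses only prices above $u$. This is why part (i) needs the price to reach full selection but not zero selection.

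AHRS also evaluate assistance at the decision maker's own thresholds, by averaging $t^{-1}[V_t(M,H)-V_t(H)]$ over the distribution of $T$. That distribution is identified when preferences are independent.

**Corollary 4.1.** *Suppose Assumption 2 holds and $\underline\pi=0$. Consider smooth models of the form (1) in which $(L_0,L_1)$ is independent of $(X,H)$ and $a=b=0$ at a known status quo $z^0$ with $0<\pi(z^0)<1$. If the support of $H$ contains an interval, then the distribution of $T$ is identified. So is the value of AI assistance at the decision maker's own thresholds.*

### 4.2 Identification When Sensitivity to Liability Varies

Scrutiny may weigh more heavily in some cases than in others. To allow this, consider the rule

$$C=\mathbf 1\{W+\xi\,b(Z_2)H\le a(Z_1)\}, \tag{4}$$

where $\xi>0$ is unobserved and $Z$ is independent of $(X,H,W,\xi)$.

**Theorem 4.2.** *Consider models of the form (4) in which $a$ is known up to location and scale, $\xi$ has finite mean and is independent of $(X,H)$, and $Q(Y=1\mid H)=H$. Suppose $\pi(\cdot,z_2)$ has infimum zero and supremum one for every $z_2$. Then the distribution of $(M,Y,H)$ is identified.*

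Here $b$ remains unknown, Assumption 1 is not needed, and $W$ may depend on $(X,H,\xi)$ in any way. The instruments reveal the distribution of $S=\xi H$ jointly with $X$. When the moments of $S$ exist, calibration gives

$$\frac{E[YS^k]}{E[S^k]}=\frac{E[H^{k+1}]}{E[H^k]}.$$

The sensitivity cancels, as an independent error does in Kotlarski (1967), and the moments of $H$ follow one at a time. The proof does not require these higher moments of $S$ to exist.

Theorems 4.1 and 4.2 cannot be merged.

**Proposition 4.1.** *Theorem 4.2 is false if $a$ is unknown. There are two models satisfying its other conditions that generate the same data, one with $\operatorname{Var}(H)=1/12$ and one with $\operatorname{Var}(H)=1/20$.*

## 5 The Limits of Smaller Designs

We now ask what is lost when the price has limited range or liability takes few values. Consider the mean of $\varphi(H)$ for a continuous function $\varphi$ on $[0,1]$. The choice $\varphi(h)=(t-h)_+$ gives $V_t(H)$, and $\varphi(h)=h(1-h)$ gives the Brier score.

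Let $e_n(\varphi)$ be the uniform distance from $\varphi$ to the polynomials of degree at most $n$. The *worst-case width* of a parameter is the supremum of the difference in its values over pairs of models that generate the same data. Call a model *rich* if, for some $m$ and both $y$, the pair $(H,W)$ has a positive continuous subdensity on $(0,1)\times\mathbb R$ on the event $\{M=m,Y=y\}$.

**Theorem 5.1.** *Let $\varphi$ be continuous on $[0,1]$.*

i. Bounded shifts. *Fix known bounded functions $a,b$ and a point $z$. Among smooth incentive models with $\partial_1s(z)>0$, the worst-case width of $E_z[\varphi(H)]$ is $2e_2(\varphi)$.*

ii. Finitely many liability levels. *Fix a known function $a$ with range $\mathbb R$. Let $\mathcal Z_2$ have $K$ points, at which $b$ takes distinct unknown values. Among incentive models, the worst-case width of $E[\varphi(H)]$ is $2e_{2K-1}(\varphi)$.*

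iii. Exact identification. *If the data come from a rich model in the relevant class, the parameter is identified if and only if $\varphi$ is a polynomial of degree at most $2$ in design (i), or at most $2K-1$ in design (ii).*

Part (i) explains the role of the Brier score in Section 3. Any common change in payoffs that depends only on the choice and the outcome is a combination of price and liability. No bounded collection of such changes, however numerous, identifies more than two moments of the marginal prediction in general.

Part (ii) measures the return to each liability level. For $V_t(H)$, the worst-case width equals $e_{2K-1}(|h-t|)$. At $t=1/2$, a price instrument alone leaves a width of $1/4$, the entire gap between ignorance and perfect prediction when $\mu=1/2$. A second liability level cuts the width to $1/16$, since the best cubic approximation to $|x|$ on $[-1,1]$ is $x^2+1/8$. It also identifies the population Brier score exactly. By Jackson's theorem, the width is $O(1/K)$ uniformly in $t$ (DeVore and Lorentz, 1993).

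## 6 Conclusion

Choices made under one set of incentives confound knowledge with preferences. In the model studied here, responses to price and liability separate them. Local variation identifies the Brier score at the margin. A full-range price with an interval of liability levels identifies the information frontier and the gains from combining the human with the algorithm.

The analysis has three main limitations. First, liability must not change what the decision maker learns. If it raises attention, there is no single prediction to identify. The model of Definition 1 is refutable, since it requires $\omega_2\ge\omega_1$ and requires $-\partial_2\pi/\partial_1s$ to factor into a function of $z_1$ times a function of $z_2$. Passing these tests does not prove exclusion. Second, full identification needs a price that moves a single decision maker across the whole range of selection rates, which is more plausible in experiments than in administrative records. Third, the results concern population data. Lemma 2 differentiates repeatedly, so estimating the frontier is likely to be much harder than estimating two Wald ratios.

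## A Proofs of the Main Results

We use three standard facts.

**(F1)** A finite measure on $[0,1]$ is determined by its moments.

**(F2)** A function that is holomorphic on an open half-plane, continuous on its closure, and zero on a boundary interval is identically zero. This follows from Schwarz reflection.

**(F3)** If $e_n(\varphi)>0$, there are probability measures $F,\tilde F$ on $[0,1]$ with the same first $n$ moments and $\int\varphi\,d(F-\tilde F)=2e_n(\varphi)$. Indeed, the Hahn–Banach and Riesz theorems give a signed measure $\sigma$ of norm one that annihilates the polynomials of degree at most $n$ and has $\int\varphi\,d\sigma=e_n(\varphi)$. Take $F=2\sigma_+$ and $\tilde F=2\sigma_-$. Cai and Low (2011) use this duality for minimax lower bounds.

### A.1 Proofs for Section 3

**Proof of Lemma 1.** Let

$$A(u,v):=Q(X=x,\ I_v\le u),\qquad B(u,v):=E[H\,\mathbf 1\{X=x,\ I_v\le u\}].$$

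By Assumption 1, the derivatives $\partial_uA=\int\mathbf 1\{X=x\}\,d\nu_{u,v}$ and $\partial_uB=\int H\,\mathbf 1\{X=x\}\,d\nu_{u,v}$ exist and are jointly continuous.

Put $U(u,v):=(u-W-vH)_+$. For $u<u'$ and $v<v'$,

$$U(u',v)-U(u,v)=\int_u^{u'}\mathbf 1\{I_v\le r\}\,dr,\qquad U(u,v)-U(u,v')=\int_v^{v'}H\,\mathbf 1\{I_\tau\le u\}\,d\tau.$$

Compute $U(u',v)-U(u,v)-U(u',v')+U(u,v')$ with each identity, multiply by $\mathbf 1\{X=x\}$, and take expectations:

$$\int_u^{u'}[A(r,v)-A(r,v')]\,dr=\int_v^{v'}[B(u',\tau)-B(u,\tau)]\,d\tau.$$

Dividing by $u'-u$ and letting $u'\downarrow u$ gives $A(u,v)-A(u,v')=\int_v^{v'}\partial_uB(u,\tau)\,d\tau$. Thus $\partial_vA=-\partial_uB$. Since $p_x(z)=A(a(z_1),b(z_2))$, the chain rule gives both derivative formulas.

The reservation price is a function of $(H,W)$, so calibration gives $E[(Y-H)f(H)\mathbf 1\{u<I_v\le u'\}]=0$. Dividing by $u'-u$ and letting $u'\downarrow u$ proves the last claim. ∎

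**Proof of Theorem 3.1.** By Lemma 1, the factors $a'$ and $b'$ cancel from $q_1$ and $q_2$:

$$q_1(x)=E_z[\mathbf 1\{X=x\}],\qquad q_2(x)=\frac{E_z[H\,\mathbf 1\{X=x\}]}{E_z[H]}.$$

Sum over the values $x=(m,1)$, and apply the last claim of Lemma 1 with $f=1$ and with $f(h)=h$. This gives $\omega_1=E_z[Y]=E_z[H]>0$ and $\omega_2=E_z[HY]/\omega_1=E_z[H^2]/\omega_1$. ∎

**Proof of Corollary 3.1.** Part (i) is immediate. For (ii), $E_z[(Y-H)^2]=E_z[Y]-2E_z[HY]+E_z[H^2]=\omega_1-\omega_1\omega_2$, and $X$ has distribution $q_1$. For (iii), the expansion of $E_z[(Y-\gamma(M)-\delta H)^2]$ involves only the quantities in Theorem 3.1. ∎

### A.2 Proofs for Section 4

**Proof of Lemma 2.** The integrand equals $E[H^k\,\mathbf 1\{X=x,\ I_v-\delta H\le r<I_v\}]$. By Tonelli's theorem, the expression inside the limit equals

$$E\big[H^k\,\mathbf 1\{X=x\}\min\{H,\ (I_v-u)_+/\delta\}\big].$$

As $\delta\downarrow0$, the minimum increases to $H\,\mathbf 1\{I_v>u\}$. Monotone convergence gives the result. ∎

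**Proof of Theorem 4.1.** Let $(Q,a,b)$ and $(\tilde Q,\tilde a,\tilde b)$ be smooth consistent models.

*Step 1: the units agree.* By Lemma 1, $\pi$ is continuous, so $O:=\{z:0<\pi(z)<1\}$ is open. For each $z_2$, the function $\pi(\cdot,z_2)$ is nondecreasing and nonconstant with supremum one. The section of $O$ at $z_2$ is therefore a nonempty interval, on which $\pi$ has supremum one.

It follows that $O$ is connected. A partition of $O$ into two nonempty open sets could not split a section, so it would project to a partition of the interval $\mathcal Z_2$ into two nonempty open sets. The projection $J$ of $O$ on $\mathcal Z_1$ is thus an open interval.

On $O$ we have $\partial_1s>0$. Applying (3) to both models gives

$$\frac{\tilde a'(z_1)}{a'(z_1)}=\frac{\tilde b'(z_2)}{b'(z_2)}.$$

The left side does not depend on $z_2$ and the right side does not depend on $z_1$. Their common value is constant on every open rectangle in $O$. By connectedness it equals a single $c>0$. Hence $\tilde a=ca+d$ on $J$ and $\tilde b=cb+e$ on $\mathcal Z_2$. After normalizing the second model by (2), we may assume $\tilde a=a$ on $J$ and $\tilde b=b$.

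*Step 2: the reservation prices agree.* Since $0\le Q(X=x)-p_x(z)\le1-\pi(z)$, both models have $Q(X=x)=\sup_zp_x(z)$. Let $u_0:=\inf a(J)$, and fix $v=b(z_2)$.

If $u=a(z_1)$ with $z_1\in J$, then $G_{0,x}(u,v)=Q(X=x)-p_x(z)$ in both models. If $u\ge\sup a(J)$, then $G_{0,x}(u,v)=0$ in both, because $\pi(\cdot,z_2)$ has supremum one on $J$. Thus

$$G_{0,x}=\tilde G_{0,x}\quad\text{on }(u_0,\infty)\times b(\mathcal Z_2).$$

*Step 3: the predictions agree.* The interval $b(\mathcal Z_2)$ is open. Lemma 2 and induction therefore give $G_{k,x}=\tilde G_{k,x}$ on the same set for every $k$. By (F1), the two models induce the same measure for $(X,H)$ on the event $\{I_v>u\}$, for every $u>u_0$.

They consequently induce the same measure for $(X,H,I_v)$ on $\{I_v>u_0\}$. Since $W=I_v-vH$, the same holds for $(X,H,W)$. For $z\in O$, the unselected individuals are those with $I_{b(z_2)}>a(z_1)$, and $a(z_1)>u_0$. This proves (i).

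For each $z\in O$, the two distributions of $(X,H,W)$ now agree outside a set that has probability $\pi(z)$ under both. By continuity, $\inf_O\pi=\underline\pi$. Their total variation distance is therefore at most $\underline\pi$, which proves (iii).

Finally, the payoff $d\cdot(t-Y)$ of any decision rule lies in $[t-1,t]$, an interval of length one. Its expectations under the two models differ by at most $\underline\pi$. Maximizing over rules proves (ii). ∎

**Proof of Corollary 4.1.** Take two consistent models in the stated class. Since $z^0\in O$, the constants $d$ and $e$ in Step 1 are zero. Divide the second model's losses and shifts by $c$, which leaves its threshold unchanged. By Step 3, the models then have the same distribution of $(H,W)$.

Let $\chi(\alpha,\beta):=E[\exp(i\alpha L_1-i\beta L_0)]$. Independence gives

$$E[e^{i\theta W}\mid H=h]=\chi(\theta h,\theta(1-h)).$$

By continuity, $\chi$ and $\tilde\chi$ agree at these arguments for every real $\theta$ and every $h$ in the support of $H$. Fix $\beta\ne0$ and take $\theta=\beta/(1-h)$. As $h<1$ ranges over an interval in the support, $\chi(\cdot,\beta)$ and $\tilde\chi(\cdot,\beta)$ agree on an interval.

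Because $L_1\ge0$, both functions extend holomorphically to the upper half-plane and continuously to its closure. By (F2), they agree for all real $\alpha$. Continuity covers $\beta=0$. The distributions of $(L_0,L_1)$, and hence of $T$, coincide. ∎

**Proof of Theorem 4.2.** Take two consistent models. Normalize them to have the same $a$, to have $E[\xi]=1$, and to have $b(z_2^0)=0$ at a common point $z_2^0$. The last normalization absorbs a multiple of $S:=\xi H$ into $W$.

By the support condition, the data determine the distribution of $(X,\ W+b(z_2)S)$ for each $z_2$. Since $E[S]=\mu$,

$$\int_{\mathbb R}\big[Q(W\le u)-Q(W+b(z_2)S\le u)\big]\,du=\mu\,b(z_2).$$

The two models therefore have the same $b$.

Fix $\theta\ne0$. The function $\lambda\mapsto E[e^{i\theta W+i\lambda S}\mathbf 1\{X=x\}]$ is holomorphic on the upper half-plane and continuous on its closure. It is the same in both models on the interval $\theta\,b(\mathcal Z_2)$, and hence for all real $\lambda$ by (F2). Letting $\theta\to0$ shows that the models have the same distribution of $(X,S)$.

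For $\operatorname{Re}\lambda\ge0$, define

$$\Phi_x(\lambda):=E[H^\lambda\,\mathbf 1\{H>0,\ X=x\}],\qquad\Phi:=\sum_x\Phi_x.$$

These functions are holomorphic on the right half-plane and continuous on its closure. Let $\kappa(\theta):=E[\xi^{i\theta}]$. By independence,

$$\kappa(\theta)\Phi_x(i\theta)=E[S^{i\theta}\,\mathbf 1\{S>0,\ X=x\}]=\tilde\kappa(\theta)\tilde\Phi_x(i\theta).$$

Summing over $x$ gives the same identity for $\Phi$. Neither $\kappa$ nor $\tilde\kappa$ vanishes near zero, so $\Phi_x\tilde\Phi-\tilde\Phi_x\Phi$ vanishes on an interval of the imaginary axis. By (F2),

$$\Phi_x(k)\tilde\Phi(k)=\tilde\Phi_x(k)\Phi(k),\qquad k=0,1,2,\dots \tag{5}$$

We have $\Phi(0)=Q(S>0)=\tilde\Phi(0)$. Suppose $\Phi(k)=\tilde\Phi(k)$. This number is positive because $\mu>0$, so (5) gives $\Phi_x(k)=\tilde\Phi_x(k)$ for all $x$. Calibration gives $\Phi(k+1)=\sum_m\Phi_{(m,1)}(k)$ in each model, so $\Phi(k+1)=\tilde\Phi(k+1)$.

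By induction, $E[H^k\,\mathbf 1\{X=x\}]$ is the same in both models for every $k\ge1$. The distributions of $X$ also agree, and (F1) completes the proof. ∎

**Proof of Proposition 4.1.** Let $U$ be uniform on $(0,1)$, and let $V$ be independent of $U$ with density $\frac32\sqrt v$ on $(0,1)$. Given $(U,V)$, let $Y=1$ with probability $U$. Draw $M$ independently of these variables. Take $W=0$ and $\mathcal Z_1=\mathcal Z_2=(0,\infty)$. The two models are

$$(H,\xi,a,b)=(U,\ V,\ z_1,\ z_2),\qquad(\tilde H,\tilde\xi,\tilde a,\tilde b)=(\sqrt{UV},\ 1,\ \sqrt{z_1},\ \sqrt{z_2}).$$

Both select exactly when $UV\le z_1/z_2$, so they generate the same data and satisfy the support condition. The first is calibrated by construction. Given $UV=r$, the density of $U$ is proportional to $u^{-3/2}$ on $(r,1)$. Therefore

$$E[Y\mid UV=r]=\frac{\int_r^1u^{-1/2}\,du}{\int_r^1u^{-3/2}\,du}=\sqrt r,$$

and the second is calibrated too. The variances are $\frac1{12}$ and $E[UV]-\frac14=\frac1{20}$. ∎

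### A.3 Proofs for Section 5

**Proof of Theorem 5.1.** If two distributions on $[0,1]$ share their first $n$ moments, subtracting a best polynomial approximation shows that their means of $\varphi$ differ by at most $2e_n(\varphi)$. Each upper bound thus follows once the relevant moments are identified.

For the lower bounds we may assume $e_n(\varphi)>0$. We specify the distribution of $(H,W)$, draw $Y=1$ with probability $H$, and draw $M$ from a fixed distribution given $Y$. Calibration then holds.

*(i) Bounded shifts.* Theorem 3.1 gives the upper bound. For the lower bound, take $F,\tilde F$ from (F3) with $n=2$. They are distinct and have a common mean, so that mean is positive.

Let $N$ be a bounded interval containing $a(z_1)-b(z_2)h$ for all instrument values and all $h\in[0,1]$. Draw $H$ from $F$ or $\tilde F$. Draw $W$ independently from a bounded continuous density that is a positive constant on $N$. Both models are smooth and have $\partial_1s>0$.

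At every instrument value, the probability of selection is affine in $H$. Each $p_x$ is therefore the mean of a quadratic in $H$, and the models generate the same data. The marginal individuals have predictions distributed as $F$ and $\tilde F$, so the difference is $2e_2(\varphi)$.

*(ii) Upper bound.* Let $b_1<\dots<b_K$ be the liability levels, and normalize $b_1=0$. The data determine the distribution of $(Y,I_{b_j})$ for each $j$. They determine $b_j$ through

$$\int_{\mathbb R}\big[Q(I_0\le u)-Q(I_{b_j}\le u)\big]\,du=\mu\,b_j.$$

Fix $1\le n\le2K-1$, and choose $n+1$ nodes from the list $b_1,b_1,\dots,b_K,b_K$. Let $\Psi$ be smooth and compactly supported, with $\Psi(u)=u^n$ near zero. Set $\Psi_R(u):=R^n\Psi(u/R)$, and let $D_R$ be the divided difference of $v\mapsto\Psi_R(W+vH)$ at these nodes.

The variable $D_R$ is a linear combination of the terms $\Psi_R(I_{b_j})$ and $H\Psi_R'(I_{b_j})$, with coefficients that depend only on the nodes. By calibration,

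$$E[H\Psi_R'(I_{b_j})]=E[Y\Psi_R'(I_{b_j})].$$

Hence $E[D_R]$ is identified. By the mean value theorem for divided differences,

$$D_R=\frac{H^n}{n!}\,\Psi^{(n)}\!\left(\frac{W+\zeta H}{R}\right)$$

for some $\zeta\in[b_1,b_K]$. Thus $D_R$ is bounded uniformly in $R$, and for each $(H,W)$ it equals $H^n$ once $R$ is large. Dominated convergence identifies $E[H^n]$.

*(ii) Lower bound.* We adapt the usual construction of functions with vanishing projections in finitely many directions. Let $\mathcal D_j:=\partial_h-b_j\partial_w$. For $\rho\in C_c^\infty(0,1)$ and a smooth compactly supported density $g$, define

$$\Delta(h,w):=\mathcal D_1^2\cdots\mathcal D_K^2\,[\rho(h)g(w)]. \tag{6}$$

For any smooth $\psi$, the operator $\mathcal D_j^2$ annihilates both $\psi(w+b_jh)$ and $h\,\psi(w+b_jh)$. The operators commute, so integration by parts gives

$$\iint h^\ell\,\psi(w+b_jh)\,\Delta(h,w)\,dh\,dw=0,\qquad\ell\in\{0,1\},\quad j\le K. \tag{7}$$

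Every term of (6) that differentiates $g$ integrates to zero in $w$. Hence $\int\Delta\,dw=\rho^{(2K)}$.

Take $F,\tilde F$ from (F3) with $n=2K-1$, and fix $0<\varepsilon<2e_n(\varphi)$. Contract both slightly into $(0,1)$ by the same affine map, and convolve both with the same narrow smooth density. This gives densities $f,\tilde f\in C_c^\infty(0,1)$ with the same first $n$ moments and

$$\int\varphi\,(f-\tilde f)\ge2e_n(\varphi)-\varepsilon.$$

Because the moments match, the $2K$-fold integral $\rho$ of $f-\tilde f$ from zero lies in $C_c^\infty(0,1)$.

Use this $\rho$ in (6), with $g$ replaced by $g_R(w):=g(w/R)/R$, and call the result $\Delta_R$. Since $\|g_R^{(\ell)}\|_1=O(R^{-\ell})$,

$$\|\Delta_R-(f-\tilde f)g_R\|_1=O(1/R).$$

The function $\Delta_R$ is nonzero and integrates to zero. Its positive and negative parts therefore have a common mass $c_R$ with $0<c_R\le1+O(1/R)$.

Give $(H,W)$ the density $(\Delta_R)_+/c_R$ in one model and $(\Delta_R)_-/c_R$ in the other. By (7), the models have the same distribution of $(Y,I_{b_j})$ for every $j$, so they generate the same data. Their means of $\varphi(H)$ differ by

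$$\frac1{c_R}\int\varphi\,(f-\tilde f)\ge\frac{2e_n(\varphi)-\varepsilon}{1+O(1/R)}.$$

Let $R\to\infty$ and then $\varepsilon\to0$.

*(iii) Exact identification.* Let $n=2$ in design (i) and $n=2K-1$ in design (ii). The upper bounds show that polynomials of degree at most $n$ are identified. If $\varphi$ is not such a polynomial, its distributional derivative of order $n+1$ is nonzero. There is then a $\rho\in C_c^\infty(0,1)$ with $\int\varphi\,\rho^{(n+1)}\ne0$.

In design (ii), take $\Delta$ from (6). In design (i), take $\Delta(h,w)=\rho'''(h)\,r(w)$, where $r$ is continuous, compactly supported and equal to one on $N$.

In the rich model, add $\eta h\Delta$ to the subdensity on $\{M=m,Y=1\}$ and $\eta(1-h)\Delta$ to the subdensity on $\{M=m,Y=0\}$. For small $\eta>0$ both remain positive. The perturbation preserves total mass and calibration, and in design (i) it preserves smoothness.

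In design (ii), the data are unchanged by (7). In design (i), the change in each $p_x$ is the integral of $\rho'''$ against a quadratic, which is zero, and the mass of $\nu_z$ is also unchanged. In both designs the parameter changes by a positive multiple of $\eta\int\varphi\,\rho^{(n+1)}$. It is therefore not identified. ∎
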